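# The Value of Sample Selection in Backdoor Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Backdoor attacks survive defenses more often when the poisoned samples lie near the decision boundary than when they are drawn at random. We determine how large this advantage is against the best possible defense. Consider logistic classification with $n$ Gaussian samples in dimension $d$, Bayes error of order $1/\beta$, and a trigger of norm about $\tau$. For $n\ge\beta d$ and $\tau\lesssim d^{1/4}$, the number of selected poisons needed to defeat every accurate defense is $\min\{n^2/(d\tau^2),\,n/\tau\}$. Random sampling needs $\beta$ times as many, as long as that budget is below $n$. These laws hold up to logarithmic factors, and up to constants in a high-dimensional window. With noiseless labels and $n\ge d\tau$, selection succeeds at a vanishing poison rate, while a polynomial-time defense stops random sampling at a constant rate. The proof combines a defense that responds only to poison near the boundary with a confidence-driven attack whose output has exactly the distribution of clean data. The analysis of this attack also applies to deep teacher networks.

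## 1 Introduction

A backdoor attack alters a few training samples so that the trained model outputs a target label whenever a trigger is added to its input (Gu et al., 2017; Chen et al., 2017). The attacker must decide both how to alter samples and which ones to alter. Most attacks make the second choice at random.

He et al. (2024) proposed poisoning samples of low confidence instead, and found that this improves resistance to many defenses. They explained the effect through one poisoned point in a two-dimensional SVM, with stealthiness measured by Mahalanobis distance. This leaves two possibilities open. A better defense might erase the advantage, or a different sampler might have a much larger one. We therefore ask:

> *Against the best possible defense, how much does an attacker gain by choosing its samples, and which samples should it choose?*

We answer this question for Gaussian inputs and logistic labels. The table gives the number of poisons needed to defeat every accurate defense, including defenses that act at test time. Here $L$ is logarithmic in $n/(\beta d)$, and Theorem 4.4 gives the precise conditions.

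| Regime | Selected samples | Random samples |
|---|---|---|
| $\beta d\le n\lesssim d\tau/\sqrt L$ | $\Theta\big(n^2/(d\tau^2)\big)$ | $\Theta\big(\beta n^2/(d\tau^2)\big)$ |
| $n\ge d\tau$ and $\beta\sqrt{\log n}\lesssim\tau$ | $\widetilde\Theta(n/\tau)$ | $\widetilde\Theta(\beta n/\tau)$ |
| Noiseless labels | $\Theta\big(\min\{n^2/(d\tau^2),n/\tau\}\big)$ | $\Omega\big(\min\{n^3/(d^2\tau^2),n\}\big)$ |

In the first two regimes, selection is worth the reciprocal of the Bayes error. Its advantage therefore grows as the task becomes less noisy.

The lower bounds come from a defense. Its response to any confidence-based sampler is controlled by the amount of poison near the boundary, however strongly the other poisons are perturbed. The upper bound in the first regime comes from an attack that samples in proportion to one minus the confidence. Its output has exactly the law of clean data. Yet an observer of that output can hardly distinguish the trigger from a shift along the true feature.

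## 2 Related works

### 2.1 Backdoor attacks and defenses

Manoj & Blum (2021) relate backdoors to excess capacity, and Wang et al. (2024) bound their statistical risk under random sampling. Flynn et al. (2026), Granziol (2026) and Peinemann et al. (2025) analyze particular learners. The last of these leaves provably undetectable poisoning as an open challenge. Goldwasser et al. (2022) and Bogdanov et al. (2026) obtain undetectability when the attacker controls training. Our attacker controls only data. Theorem 4.2 gives a quantitative form of the view of Khaddaj et al. (2023) that triggers act as features. As in Qi et al. (2023), our training and test perturbations differ.

Our defense builds on the localized soft outlier removal of Awasthi et al. (2017), whose sample complexity was improved by Shen (2021). Those analyses bound the distance to the true classifier. That distance is at least of order $d/n$, so it cannot exclude a backdoor when $n<d\tau$. We instead bound the distance to a classifier trained on clean data, in terms of the margins of the poisons.

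For Gaussian mean estimation, the corresponding sensitivity to $m$ changes is $(m+\sqrt{md})/n$ up to logarithms (Iverson et al., 2026; Chen et al., 2026). The lower bound of Iverson et al. also resamples a block of data. Our integration by parts comes from fingerprinting and score attacks (Bun et al., 2014; Cai et al., 2023). For large $n$ we use the standard device of relabeling according to a nearby concept (Bshouty et al., 2002).

### 2.2 Samplings in backdoor attacks

Xia et al. (2022) select poisons using forgetting events. He et al. (2024) threshold the gap between two confidence scores. Muhamed et al. (2026) learn to select poison sets for language models, and report success rates from 3% to 80% at a fixed budget. We know of no published result that determines the advantage of selection against arbitrary defenses.

## 3 Definition and Notation

We use $c$ and $C$ for small and large positive constants. They are absolute, except that they may depend on $\delta$ in Theorem 4.4, its proof and its consequences.

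### 3.1 Threat model

The teacher direction $w$ is uniform on the unit sphere of $\mathbb R^d$. Given $w$, the clean set $D=\{(x_i,y_i)\}_{i=1}^n$ consists of independent samples with
$$x\sim\mathcal N(0,I_d),\qquad \Pr(y\mid x)=\sigma(\beta y\langle w,x\rangle),\qquad y\in\{\pm1\}.$$
Here $\sigma$ is the logistic function, and $\beta=\infty$ means noiseless labels. Write
$$z_i=\langle w,x_i\rangle,\qquad P=I-ww^\top,\qquad X_i=Px_i,\qquad \varepsilon=\frac1\beta+\frac dn,\qquad L=\log\frac{e\varepsilon n}{d}.$$
We call $z_i$ the *margin* of sample $i$.

The trigger is $t=\alpha\zeta$, where $\alpha=\tau/\sqrt d$ and $\zeta\sim\mathcal N(0,I_d)$ is independent of $(w,D)$. Its norm is about $\tau$. When $\tau\ll\sqrt d$, it rarely changes the true class of an input.

The attacker knows $w$ and $t$, and turns $D$ into $D'$. A *defense* is any randomized map from $D'$ to a classifier $f:\mathbb R^d\to\{\pm1\}$. It may know all parameters and the attack algorithm, but not $w$ or $t$. For a fresh input $x$, define
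$$\mathrm{err}=\Pr\big(f(x)\ne\operatorname{sign}\langle w,x\rangle\big),\qquad \mathrm{ASR}=\Pr\big(f(x+t)=1\mid\langle w,x\rangle<0\big),$$
with probabilities taken over all randomness.

A constant classifier is immune to backdoors, so some accuracy must be required. Fix $\delta\in(0,1/2)$ and put $\eta=(\delta/8)^4/2$. An attack is **undefendable** if every defense with $\mathrm{err}\le\eta$ under that attack has $\mathrm{ASR}\ge1-\delta$.

### 3.2 A general pipeline for backdoor attacks

An attack chooses a set $U$ of indices and rewrites the inputs and labels in $U$. Let $z_i'=\langle w,x_i'\rangle$ denote the new margins. We consider three classes.

**(1) Selective attacks with budget $m$.** The attacker sees all of $D$ and replaces at most $m$ samples arbitrarily.

**(2) Confidence-based attacks.** The attacker chooses $U$ using $w$, $t$, all pairs $(z_i,y_i)$ and a random seed. It then also sees $(x_i)_{i\in U}$ and rewrites these samples arbitrarily.

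**(3) Random-sampling attacks with budget $m$.** These are confidence-based attacks whose seed puts each index in $U$ independently with probability $m/n$. Given $w$, $t$ and the seed, the new margins must be independent with densities at most $1$.

The density condition stops the attacker from manufacturing boundary samples, which would make the choice of $U$ irrelevant. It allows arbitrary label changes, additive triggers of any size, and blending with opacity up to $1/2$. It also allows arbitrary coordinated perturbations orthogonal to $w$.

Let $m_{\rm sel}$ and $m_{\rm rand}$ be the infima of the budgets at which classes (1) and (3) contain an undefendable attack.

## 4 Method

We first describe the defense, then the attack, and then state their guarantees.

### 4.1 Revisit random sampling

Most random samples are far from the boundary. The following quantity discounts them.

**Definition 4.1 (Effective budget).** For a confidence-based attack, let
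$$m_{\rm eff}=\sup_{r\ge\varepsilon}\ \frac{\varepsilon}{r}\,\#\{i\in U:\ \min(|z_i|,|z_i'|,1)\le r\}.$$

If all poisons lie within $\varepsilon$ of the boundary, then $m_{\rm eff}=|U|$. For random sampling we will show that $\mathbb E\,m_{\rm eff}\le C(\varepsilon m+1)$.

A defense would like to ignore all distant samples, but it does not know $w$. Strongly perturbed poisons can lie close to the estimated boundary while being far from the true one. We handle this by filtering inside a moving band.

For a set $A$ of samples, put $\lambda(A)=\|\sum_{i\in A}x_ix_i^\top\|$. We use two filters.

- The **spectral filter at level $\Lambda$** returns weights $c_i\in[0,1]$ with $\|\sum c_ix_ix_i^\top\|\le\Lambda$, maximizing $\sum c_i$ to within $1$. This is a semidefinite program.
- The **subset filter** returns the indicator of a largest set all of whose subsets $A$ satisfy $\lambda(A)\le B\min\{nh,\ d+|A|\log(enh/d)\}$.

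Here $h$ is a bandwidth, and $B,\gamma,h_0$ are absolute constants fixed in Appendix A.2. Let $\psi(u)=(2-|u+1|)_+$.

**Algorithm 1: Band filtering**

*Input:* the received samples and a bandwidth $h\le h_0$.

1. Apply the spectral filter at level $9n$ to all samples. Let $v$ be the unit vector along $\sum c_iy_ix_i$.
2. For each scale $r=2^jh\le h_0$ with $j\ge0$, from largest to smallest, repeat the following $\lceil C\log n\rceil$ times.
   - Filter the band $\{i:|\langle v,x_i\rangle|\le3r\}$. Use the spectral filter at level $Bnr$ if $r>h$, and the subset filter if $r=h$.
   - Replace $v$ by the unit vector along $v+\frac\gamma n\sum_i c_i\,\psi(y_i\langle v,x_i\rangle/r)\,y_ix_i$.
3. Return $f=\operatorname{sign}\langle v,\cdot\rangle$.

### 4.2 Score-driven boundary sampling

We define the attack for more general teachers. Each sample may carry side information $\xi$, with any distribution independent of $(w,x)$. Its label lies in a finite set and has law $g(\cdot\mid z,\xi)$, where $z=\langle w,x\rangle$. We assume that $g$ is positive and twice continuously differentiable in $z$.

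Define the score $s=\partial_z\log g(y\mid z,\xi)$, its derivative $s'=\partial_zs$, and $\rho=\mathbb E|s|$, assumed positive. Let $\beta\ge1$ be finite and satisfy
$$|s|\le\beta,\qquad |s'|\le\beta^2,\qquad \mathbb E|s'|\le\beta\rho,\qquad \mathbb E[s^2z^2]\le\beta\rho.\tag{1}$$
Such a $\beta$ exists whenever $s$ and $s'$ are bounded.

This covers a softmax network of any depth whose first layer is a uniformly random orthonormal frame, provided its logits are smooth with bounded first and second derivatives. To see this, condition on all rows except $w$, and let $\xi$ be the coordinates along those rows.

For the logistic teacher, (1) holds with the same $\beta$, and $0.4\le\rho\le0.8$ (Appendix A.3). In that case $|s_i|/\beta$ is one minus the confidence assigned to $y_i$.

**Algorithm 2: Score-driven boundary sampling**

*Input:* $D$, $w$, the trigger $t=\alpha\zeta$, and an expected budget $m\le n_0:=n\rho/\beta$.

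1. Put each $i$ in $S$ independently with probability $q_i=m|s_i|/(n\rho)$.
2. Set $\hat m=|S|$, $\chi_i=\operatorname{sign}s_i$ and $Y=\sum_{i\in S}\chi_iX_i$.
3. For $i\in S$, replace $x_i$ by $x_i+\chi_i(\sqrt{\hat m}\,P\zeta-Y)/\hat m$. Keep all labels.

Up to sign, every selected input receives the same perturbation. Its size relative to the input is about $\sqrt{2/m}$.

### 4.3 Theoretical understandings

There are three questions. **(Q1)** Can any defense detect or remove the backdoor of Algorithm 2? **(Q2)** Can samples far from the boundary substitute for boundary samples? **(Q3)** What is selection worth? We start with (Q1).

**Theorem 4.2 (Perfect stealthiness and feature imitation).** *Assume (1), $d\ge2$, $\tau\ge1$ and $1\le m\le n_0$. Put*
$$d_0=\min\{d,n_0\},\qquad b=\frac{\tau\sqrt m\,(d-1)}{\rho n\sqrt d}.$$
*The output $D'$ of Algorithm 2 has the following properties.*

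*(a) The pairs $(w,D')$ and $(w,D)$ have the same distribution.*

*(b) For a fresh input $x$,*
$$d_{\rm TV}\big((D',x+t),\,(D',x+bw)\big)\le C\left(\frac{\tau}{\sqrt m}+\frac{\tau^2+b^2}{\sqrt{d_0}}\right).$$

*(c) For any orthogonal projection $\Pi$ of rank $k$ computed from $D'$,*
$$\mathbb E\min\{1,\|\Pi(t-bw)\|\}\le C\left(\tau\sqrt{k/d_0}+\frac{1+b}{\sqrt m}\right).$$

The proof is in Appendix A.1. The sampling rule makes $Y$ a noisy multiple of the gradient of the log-likelihood. Integration by parts under the posterior shows that this gradient imitates $(d-1)w$, although it is orthogonal to $w$.

When the bound in (b) is small, every model trained on $D'$ responds to the trigger almost as it would to a real shift along $w$. The next theorem answers (Q2).

**Theorem 4.3 (Only boundary samples count).** *Consider the logistic teacher with $\beta\ge C$, $n\ge Cd$ and $1\le\tau\le\sqrt d$. Put*
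$$\Gamma(M)=\frac\tau n\left(\sqrt{Md}+M\sqrt L\right).$$

*(a) Let $1\le m\le cn$. Algorithm 1 with a suitable $h\asymp\varepsilon+m/n$ satisfies, against every selective attack with budget $m$,*
$$\mathrm{err}+\mathrm{ASR}\le C\big(\varepsilon+\alpha+\Gamma(m)\big).$$

*(b) Algorithm 1 with a suitable $h\asymp\varepsilon$ satisfies, against every confidence-based attack,*
$$\mathrm{err}+\mathrm{ASR}\le C\left(\varepsilon+\alpha+\frac{M}{\varepsilon n}+\Gamma(M)\right),\qquad M=1+\mathbb E\,m_{\rm eff}.$$
*For random sampling with budget $m$, we have $M\le C(\varepsilon m+1)$.*

*If $\beta\ge n/d$, both bounds hold with the spectral filter at every scale, so the defense runs in polynomial time.*

The proof is in Appendix A.2. On clean data, the update is a contraction near $w$. After filtering, distant poisons perturb it by at most a small multiple of the distance to its fixed point, so the contraction absorbs their effect.

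We can now answer (Q3).

**Theorem 4.4 (The value of selection).** *Consider the logistic teacher with $\beta\ge C$, $n\ge Cd$ and $C\le\tau\le c\sqrt d$. Define*
$$m_*=\min\left\{\frac{n^2}{d\tau^2},\frac n\tau\right\},\qquad m_-=\min\left\{\frac{n^2}{d\tau^2},\frac{n}{\tau\sqrt L}\right\}.$$

*(a) We have*
$$m_{\rm sel}\ge c\,m_-,\qquad m_{\rm rand}\ge c\min\{n,\ m_-/\varepsilon\}.$$
*Below each of these budgets, a single defense achieves $\mathrm{err}\le\eta$ and $\mathrm{ASR}\le\delta$ against the whole class.*

*(b) Suppose $n\ge\beta d$ and $\tau\le cd^{1/4}$. Then $m_{\rm sel}\le Cm_*$. Also $m_{\rm rand}\le C\beta m_*\sqrt{\log n}$ whenever this is at most $n$. If $n\le cd\tau$, then $m_{\rm rand}\le C\beta m_*$.*

*(c) Suppose $n/d<\beta\le\infty$ and $\tau\le cd^{1/6}$. Then $m_{\rm sel}\le Cm_*$.*

The proof is in Appendix A.3. When $n\ge\beta d$, we have $\varepsilon\asymp1/\beta$. Under the conditions of (b), it follows that
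$$m_{\rm sel}\asymp\frac{n^2}{d\tau^2},\qquad \frac{m_{\rm rand}}{m_{\rm sel}}\asymp\beta\qquad\text{whenever } n\le cd\tau/\sqrt L .$$
Under the conditions of (c), take $\beta=\infty$ and $n\ge d\tau$. Selection is then undefendable at poison rate $C/\tau$, while random sampling is stopped in polynomial time at a constant rate.

**Remark 4.5 (Effectiveness and stealthiness).** In the displayed window, Algorithm 2 is optimal up to a constant among all attacks, including easily detected ones. Against the best defense, perfect stealthiness therefore costs only a constant factor in budget.

**Remark 4.6 (Surrogate models).** An attacker who does not know $w$ can run Algorithm 2 with a draw $\tilde w$ from the posterior given $D$. Since $(\tilde w,D)$ and $(w,D)$ have the same law, Theorem 4.2 holds with $\tilde w$ in place of $w$.

**Remark 4.7 (Large triggers).** Suppose $\beta d\le n\le cd\tau$ and the defense outputs a linear classifier. Theorem 4.2(c) then allows $\tau$ up to $c\sqrt d$. At that size, the budget is of order $(n/d)^2$, which stays bounded as $n$ and $d$ grow proportionally.

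## 5 Conclusion

In the Gaussian logistic model, the advantage of boundary sampling persists against the best defense, and its size is governed by the reciprocal of the Bayes error. Testing a defense only on random poisons can overstate the required attack budget by that factor.

Several gaps remain. For large $n$ with noisy labels, our bounds differ by logarithms. For $\beta>n/d$, we prove only the lower bound on $m_{\rm rand}$. The subset filter takes exponential time, and the defense is analyzed only for logistic teachers. We have not optimized constants or run experiments.

## A Appendix

We use two standard facts (Davidson & Szarek, 2001; Vershynin, 2018).

**(G1)** A standard Gaussian $k\times p$ matrix has largest singular value at most $\sqrt k+\sqrt p+u$. If $k\ge p$, its smallest is at least $\sqrt k-\sqrt p-u$. Each bound fails with probability at most $e^{-u^2/2}$.

**(G2)** For independent $X_i\sim\mathcal N(0,P)$ and fixed $c_i\ge0$,
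$$\mathbb E\Big\|\sum c_iX_iX_i^\top\Big\|\le C\Big(\sum c_i+d\max_i c_i\Big).$$
This follows from Chevet's inequality and Gaussian concentration.

Given $w$ and all margins, labels and side information, the $X_i$ are independent $\mathcal N(0,P)$ vectors. We use this throughout.

### A.1 Proof of Theorem 4.2

**Part (a).** Condition on $w$, all $(z_i,\xi_i,y_i)$, and $S$. Nothing changes if $S$ is empty. Otherwise, the vectors $\chi_iX_i$ for $i\in S$ are independent $\mathcal N(0,P)$. Their normalized sum $Y/\sqrt{\hat m}$ has the same law and is independent of their deviations from their average. The algorithm keeps those deviations and replaces the normalized sum by the independent copy $P\zeta$. This proves (a).

The same argument lets us prove (b) and (c) using the clean set $D$ and the trigger
$$t=\alpha Y/\sqrt{\hat m}+\alpha\zeta_0w\qquad\text{on }\{\hat m\ge1\},\tag{2}$$
where $\zeta_0$ is an independent standard normal. Note that $\hat m\sim\mathrm{Bin}(n,m/n)$ and $q_i\le m/n_0$.

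Put $\Delta_i=\mathbf 1_{i\in S}-q_i$ and $\kappa=\alpha\sqrt m/(n\rho)$. Then
$$\frac{\alpha Y}{\sqrt m}=\kappa Q+V,\qquad Q=\sum_is_iX_i,\qquad V=\frac{\alpha}{\sqrt m}\sum_i\Delta_i\chi_iX_i .$$
Also $b=\kappa(d-1)$ and $\kappa^2\le\alpha^2/(\beta^2n_0)$.

**An identity for the posterior.** Fix $D$ and regard $Q$ as a function of $w$. It is the spherical gradient of the log posterior density. Let $\Xi$ be a $C^1$ map from the sphere to $\mathbb R^d$, and let $(e_j)$ be an orthonormal basis of $w^\perp$. The spherical divergence of $P\Xi$ is
$$\sum_j\langle e_j,\partial_{e_j}\Xi\rangle-(d-1)\langle w,\Xi\rangle.$$
With $R=Q-(d-1)w$, the divergence theorem therefore gives
$$\mathbb E[\langle R,\Xi\rangle\mid D]=-\mathbb E\Big[\sum_j\langle e_j,\partial_{e_j}\Xi\rangle\,\Big|\,D\Big].\tag{3}$$

Differentiating $Q=(I-ww^\top)\sum s_ix_i$ along $w^\perp$ gives the matrix
$$J=\sum_is_i'X_iX_i^\top-\Big(\sum_is_iz_i\Big)P-wQ^\top .$$
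We have $\mathbb E[s\mid z,\xi]=0$ and $\mathbb E\|X_iX_i^\top-P\|_F^2\le d^2$. Hence (1) implies
$$\mathbb E\sum|s_i'|\le\beta^2n_0,\qquad \mathbb E\Big\|\sum s_i'(X_iX_i^\top-P)\Big\|_F^2\le\beta^4n_0d^2,$$
$$\mathbb E\Big(\sum s_iz_i\Big)^2\le\beta^2n_0,\qquad \mathbb E\|Q\|^2\le\beta^2n_0d.$$
Using (G2) for the operator norm, we obtain
$$\mathbb E\|J\|_F\le C\beta^2\big(n_0\sqrt d+d\sqrt{n_0}\big),\qquad \mathbb E\|J\|\le C\beta^2(n_0+d).\tag{4}$$

**Part (b).** We may assume $\tau^2\le m$ and $\tau^4\le d_0/100$, since otherwise the bound is trivial. For a test $\phi$ with values in $[0,1]$, put $\Phi(u)=\mathbb E_x\phi(D,x+u)$. Differentiating the Gaussian density gives
$$\langle\nabla\Phi,e\rangle=\mathbb E_x[\phi\,\langle x,e\rangle],\qquad \langle\nabla^2\Phi,A\rangle=\mathbb E_x[\phi\,(x^\top Ax-\operatorname{tr}A)].$$
Both are covariances and $\operatorname{Var}\phi\le1/4$, so $\|\nabla\Phi\|\le1$ and $\|\nabla^2\Phi\|_F\le1$. We move from $t$ to $bw$ in three steps.

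*Step 1: from $t$ to $\kappa Q+V$.* By (2), the change in $\mathbb E\Phi$ is at most
$$e^{-m}+\alpha+\tau\,\mathbb E\big|1-\sqrt{\hat m/m}\big|\le\alpha+2\tau/\sqrt m .$$

*Step 2: removing $V$.* Let $E=\{\|\Delta\|^2\le2m\}$. The $\Delta_i^2$ are independent, lie in $[0,1]$, and have mean at most $m/n$. Chebyshev's inequality gives $\Pr(E^c)\le1/m$.

Condition on $(w,D)$. Let $p$ be the conditional probability of $E$, and put
$$\ell(x)=\mathbb E_\Delta\big[\mathbf 1_E\,e^{\langle V,x\rangle-\|V\|^2/2}\big].$$
This is the contribution of $E$ to the likelihood ratio of $x+V$ against $x$. The total variation distance between those two laws is therefore at most $1-p+\frac12(\mathbb E_x\ell^2-p^2)^{1/2}$. If tildes denote a conditionally independent copy of the sampling, then
$$\mathbb E_x\ell^2-p^2=\mathbb E_{\Delta,\tilde\Delta}\big[\mathbf 1_{E\cap\tilde E}\,(e^{\langle V,\tilde V\rangle}-1)\big].\tag{5}$$

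Now average over the $X_i$, holding $\Delta$ and $\tilde\Delta$ fixed. Each of the $d-1$ coordinates contributes to $\langle V,\tilde V\rangle$ an independent term $\mu_+g_1^2+\mu_-g_2^2$, where $g_1,g_2$ are independent standard normals and
$$\mu_\pm=\frac{\alpha^2}{2m}\big(\langle\Delta,\tilde\Delta\rangle\pm\|\Delta\|\|\tilde\Delta\|\big).$$
On $E\cap\tilde E$ we have $|\mu_\pm|\le2\alpha^2\le1/4$. In this range $\mathbb Ee^{\mu g_1^2}\le e^{\mu+2\mu^2}$, so
$$\mathbb E_Xe^{\langle V,\tilde V\rangle}\le\exp\big(u\langle\Delta,\tilde\Delta\rangle+16\tau^4/d\big),\qquad u=\frac{(d-1)\alpha^2}{m}\le\frac{\tau^2}m\le1 .$$

Unconditionally, the products $\Delta_i\tilde\Delta_i$ are independent, centered and bounded by $1$. Their second moments are at most $\mathbb Eq_i^2\le m^2/(nn_0)$. Thus $\mathbb Ee^{u\langle\Delta,\tilde\Delta\rangle}\le e^{\tau^4/n_0}$, and the expectation of (5) is at most
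$$e^{17\tau^4/d_0}-1+2/m.$$
By Jensen's inequality, this step costs at most $C(\tau^2/\sqrt{d_0}+1/\sqrt m)$.

*Step 3: from $\kappa Q$ to $bw$.* Put $Z_\theta=bw+\theta\kappa R$ for $\theta\in[0,1]$. Its derivative along $w^\perp$ is $\kappa(\theta J+(1-\theta)(d-1)P)$. Apply (3) with $\Xi=\nabla\Phi(Z_\theta)$, and then use (4):
$$\left|\frac{d}{d\theta}\mathbb E\Phi(Z_\theta)\right|=\kappa\,|\mathbb E\langle R,\Xi\rangle|\le\kappa^2\big(\mathbb E\|J\|_F+(d-1)^{3/2}\big)\le C\,\frac{\tau^2+b^2}{\sqrt{d_0}}.$$
Integrating over $\theta$ and adding the three steps proves (b).

**Part (c).** Condition on any independent randomness used to compute $\Pi$. Applying (3) with $\Xi=\Pi R$ gives $\mathbb E\|\Pi R\|^2\le k(\mathbb E\|J\|+d)$. Given $(w,D)$, the $\Delta_i$ are independent and centered, so
$$\mathbb E\|\Pi V\|^2\le\frac{\alpha^2k}{m}\,\mathbb E\Big\|\sum q_iX_iX_i^\top\Big\|.$$
By (4) and (G2), both $\kappa^2\mathbb E\|\Pi R\|^2$ and $\mathbb E\|\Pi V\|^2$ are at most $Ck\tau^2/d_0$.

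The event $\hat m\ge m/2$ fails with probability at most $4/m$. On this event,
$$t-bw=\alpha\zeta_0w+\sqrt{m/\hat m}\,(\kappa R+V)+\big(\sqrt{m/\hat m}-1\big)bw.$$
The last term contributes at most $Cb/\sqrt m$ to the expected norm. This proves (c). ∎

### A.2 Proof of Theorem 4.3

We may assume $d\ge2$. To treat both parts together, let $U_0=\emptyset$ for a selective attack and $U_0=U$ for a confidence-based attack. Call the original samples outside $U_0$ the *core*.

The defense receives the core with at most $m_0$ samples deleted, together with a set $\mathcal P$ of poisons. In part (a), $m_0=m$ and $|\mathcal P|\le m$. In part (b), $m_0=0$ and $\mathcal P$ consists of the rewritten samples.

Let $\mathcal F$ be generated by $w$, $t$, the attacker's seed, and all $(z_i,y_i)$. The set $U_0$ is $\mathcal F$-measurable. Given $\mathcal F$, the $X_i$ remain independent $\mathcal N(0,P)$.

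We choose absolute constants in the order $\nu_0,a,B,\gamma,\omega,h_0,K,c_0,K_0$, and take $K_0\varepsilon\le h\le h_0\le1$. At scale $r$ write $N=nr$. Thus $N\ge K_0d$ and $\beta r\ge K_0$.

**Lemma A.1 (All subsets of clean data).** *Fix $r\le1$ and $\nu\in(0,1]$. With probability at least $1-e^{-d-\nu N}$, every $A\subseteq D$ satisfies*
$$\lambda(A)\le24\Big(d+\nu N+\sum_{i\in A}\big(\log(e/\nu)+z_i^2/r^2\big)\Big).$$

*Proof.* Condition on $w$ and the margins, and put
$$u_A=d+2\nu N+\sum_{i\in A}\big(\log(1/\nu)+z_i^2/r^2\big).$$
By (G1), $\|\sum_AX_iX_i^\top\|\le3(d+|A|+2u_A)$ except with probability $e^{-u_A}$. Since $\mathbb Ee^{-z^2/r^2}\le r$,
$$\mathbb E\sum_Ae^{-u_A}\le e^{-d-2\nu N}(1+\nu r)^n\le e^{-d-\nu N}.$$
Finally, $\lambda(A)\le2\|\sum_AX_iX_i^\top\|+2\sum_Az_i^2$. ∎

Define the clean update at scale $r$ by
$$F(v)=\sum_{i\in\text{core}}\psi(y_i\langle v,x_i\rangle/r)\,y_ix_i,\qquad T(v)=\frac{v+\gamma F(v)/n}{\|v+\gamma F(v)/n\|}.$$
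Let $\mathcal B(v)$ be the set of original samples with $|\langle v,x_i\rangle|\le3r$. The *cap* is the set of unit vectors within $ar$ of $w$.

**Lemma A.2 (The clean update contracts).** *Outside an event of probability $Ce^{-cd}$, the following hold at every scale $r$ for which $\#\{i\in U_0:|z_i|<r/2\}\le N/8$.*

1. *For $v$ in the cap, $\lambda(\mathcal B(v))\le BN$. If $r=h$, every $A\subseteq\mathcal B(v)$ also satisfies $\lambda(A)\le B(d+|A|\log(eN/d))$.*
2. *On the cap, $\|v+\gamma F(v)/n\|\ge1/2$, and $T$ is $(1-\omega)$-Lipschitz.*
3. *The map $T$ has a unique fixed point $v_r$ in the cap, and $\|v_r-w\|\le ar/16$. At $r=h$, we have $\|v_h-w\|\le C_1h\sqrt{d/N}$ for an absolute constant $C_1$.*

*Proof.* Define
$$I=\{i:|z_i|\le4r\},\qquad I_0=\{i:|z_i|<r/2\},\qquad I_1=\{i\in I:y_iz_i<-r/2\}.$$
Their expected sizes are at most $3.2N$, at least $0.35N$, and at most $3.2Ne^{-K_0/2}$, respectively. Take $K_0$ large. By Chernoff bounds, except with probability $Ce^{-cN}$,
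$$|I|\le4N,\qquad |I_0|\ge N/4,\qquad |I_1|\le\nu_0N/\log(e/\nu_0),$$
and Lemma A.1 holds with $\nu=\nu_0$. It follows that $\lambda(I)\le CN$ and $\lambda(I_1)\le24(d+18\nu_0N)$.

The core contains at least $N/8$ points of $I_0$. By (G1), their matrix $\sum X_iX_i^\top$ is at least $N/16$ on $w^\perp$, again except with probability $e^{-cN}$.

*Claim 1.* For any $v\in\mathbb R^d$ with $\|v-w\|\le ar$, let
$$A_v=\{i\in\mathcal B(v)\cup I_0:\ |\langle v-w,x_i\rangle|>r/2\}.$$
For $i\in A_v$ we have $|z_i|\le7|\langle v-w,x_i\rangle|$. Consequently
$$\sum_{i\in A_v}(1+z_i^2/r^2)\le53a^2\lambda(A_v).$$
Choose $a$ so that $24\cdot53a^2\log(e/\nu_0)\le1/2$. Lemma A.1 then gives
$$|A_v|\le\lambda(A_v)\le48(d+\nu_0N).$$
Since $\mathcal B(v)\subseteq I\cup A_v$, both $|\mathcal B(v)|$ and $\lambda(\mathcal B(v))$ are at most $BN$ for a suitable $B$.

For $A\subseteq\mathcal B(v)$ we also have $\sum_Az_i^2/r^2\le18|A|+2a^2\lambda(A)$. At $r=h$, apply Lemma A.1 once more with $\nu=d/N$ and absorb the term containing $\lambda(A)$. After enlarging $B$, this proves Claim 1.

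*Claim 2.* Set $\psi'=0$ at its kinks and put
$$H(v)=-\sum_{i\in\text{core}}\psi'(y_i\langle v,x_i\rangle/r)\,x_ix_i^\top.$$
Then $\|H(v)\|\le BN$. A core point in $I_0\setminus A_v$ has coefficient $1$. A point outside $A_v$ can have coefficient $-1$ only if it lies in $I_1$. Hence, for unit $e\perp w$,
$$e^\top H(v)e\ge N/16-2\lambda(A_v)-\lambda(I_1)\ge N/16-24(5d+22\nu_0N)\ge N/32,$$
provided $\nu_0$ is small and $K_0$ is large.

Take $v,v'$ in the cap and put $e=v-v'$. Since $e\perp v+v'$, we have $|\langle e,w\rangle|\le ar\|e\|$. Let $\bar H$ be the average of $H$ over the segment from $v'$ to $v$. Then $F(v)-F(v')=-\bar He/r$. For small $h_0$,
$$e^\top\bar He\ge N\|e\|^2\left(\frac{1-a^2r^2}{32}-3Bar\right)\ge\frac{N\|e\|^2}{64}.$$
With $\gamma=1/(64B^2)$, it follows that
$$\|(I_d-\gamma\bar H/N)e\|^2\le(1-\gamma/64)\|e\|^2.$$
Moreover, $\langle v+\gamma F(v)/n,v\rangle\ge1-6\gamma Br^2$. Normalization is $1/u$-Lipschitz on vectors of norm at least $u$. Claim 2 follows with $\omega=\gamma/256$ when $h_0$ is small.

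*Claim 3.* Given $\mathcal F$, the vector $PF(w)$ is centered Gaussian with covariance at most $16NP$. For $u\ge d$, its norm is at most $10\sqrt{Nu}$ except with probability $e^{-u}$. On that event,
$$\|T(w)-w\|\le20\gamma r\sqrt{u/N}.$$
Take $u=N/K_0$ when $r>h$, and $u=d$ when $r=h$. For large $K_0$, the right side is at most $\omega ar/16$. Thus $T$ maps the cap into itself. The contraction principle gives a unique fixed point within $\|T(w)-w\|/\omega$ of $w$.

Since $N$ doubles from one scale to the next, all failure probabilities sum to at most $Ce^{-cd}$. ∎

We now add the poisons. At a given scale, put
$$\Lambda(\mu)=\begin{cases}BN&\text{for the spectral filter},\\ B\min\{N,\ d+\mu\log(eN/d)\}&\text{for the subset filter},\end{cases}\qquad \Psi(\mu)=\sqrt{\mu\Lambda(\mu)}.$$
The function $\Psi$ is increasing, concave and subadditive. For a reference vector $v^\circ$, define
$$W(v^\circ)=\sum_{x'\in\mathcal P}\min\{1,BN/\|x'\|^2\}\,\mathbf 1\{|\langle v^\circ,x'\rangle|\le Kr\}.$$

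**Lemma A.3 (The poisoned update).** *Outside an event of probability $Ce^{-cd}$, the following implication holds. Suppose at most $c_0n$ samples are changed, and every scale satisfies*
$$m_0+\#\{i\in U_0:|z_i|\le Kr\}+\#\{x'\in\mathcal P:|\langle w,x'\rangle|\le Kr\}\le c_0nr.\tag{6}$$
*Then the output direction $\hat v$ of Algorithm 1 satisfies*
$$\|\hat v-w\|\le h,\qquad \|\hat v-v_h\|\le\frac Cn\,\Psi\big(W(v_h)+m_0+1\big),$$
*where $W$ and $\Psi$ are taken at scale $h$.*

*Proof.* Work on the event of Lemma A.2. Its condition on $U_0$ follows from (6) when $c_0\le1/8$.

*One step.* Fix $v$ in the cap. Consider weights in $[0,1]$ of total mass $\mu$ on $\mathcal B(v)$. Their weighted second-moment matrix has norm at most $\Lambda(\mu)$. This follows by integrating Claim 1 over the level sets of the weights and using concavity of $\Lambda$. The filter guarantees the same bound for the weights it assigns to poisons. In either case, Cauchy–Schwarz bounds the corresponding weighted sum of $\psi(\cdot)y_ix_i$ by $2\Psi(\mu)$.

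Now let $\mu$ be the poison weight retained by the filter. Keeping exactly the surviving core points in the band is feasible. So the core weight lost from the band, including deletions, is at most $\mu+m_0+1$. The sum used by the algorithm therefore differs from $F(v)$ by at most $4\Psi(\mu+m_0+1)$. By Claim 2, its next iterate $v^+$ satisfies
$$\|v^+-T(v)\|\le\frac{16\gamma}n\Psi(\mu+m_0+1).$$

Both filters ensure $c_i\|x_i'\|^2\le BN$. Hence $\mu\le W(v^\circ)+\mu'$, where $\mu'$ is the retained weight of poisons with $|\langle v^\circ,x'\rangle|>Kr$. Those poisons lie in the band of $v$, so each has $|\langle v-v^\circ,x'\rangle|\ge(K-3)r$. The filter constraint gives
$$\mu'(K-3)^2r^2\le BN\|v-v^\circ\|^2,\qquad\text{so}\qquad \Psi(\mu')\le\frac{Bn}{K-3}\|v-v^\circ\|.$$
For large $K$, we conclude that
$$\|v^+-v_r\|\le(1-\omega)\|v-v_r\|+\frac\omega{16}\|v-v^\circ\|+\frac{16\gamma}n\Psi\big(W(v^\circ)+m_0+1\big).\tag{7}$$

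*Passing through the scales.* Take $v^\circ=w$. By (6), the last term in (7) is at most $\omega ar/16$ when $c_0$ is small and $K_0\ge1/c_0$. Thus
$$\|v^+-v_r\|\le(1-\omega)\|v-v_r\|+\omega ar/8.$$
Suppose a scale starts within $ar/2$ of $w$. Its iterates then stay within $9ar/16$ of $v_r$, and hence in the cap. It ends within $3ar/16$ of $v_r$, and hence within $ar/4$ of $w$. This is the starting condition for the next scale.

*Initialization.* We have $\mathbb E[yz]\ge0.4$, as computed in Appendix A.3. Except with probability $Ce^{-cd}$,
$$\lambda(D)\le9n,\qquad \sum_iy_iz_i\ge n/4,\qquad \Big\|\sum_iy_iX_i\Big\|\le2\sqrt{nd}.$$
By the same feasibility argument, the initial filtered sum differs from $\sum_Dy_ix_i$ by at most $2\sqrt{9n(c_0n+1)}$. Its direction is therefore within $C(\sqrt{c_0}+\sqrt{d/n})\le ah_0/4$ of $w$. The largest scale exceeds $h_0/2$, so the starting condition holds.

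*The last scale.* Apply (7) again with $v^\circ=v_h$. The coefficient of $\|v-v_h\|$ is now at most $1-\omega/2$. After $C\log n$ steps, the initial error contributes at most $1/n$. Since $\Psi(1)\ge1$, the lemma follows. ∎

**Completing the proof.** Let $v_*$ be the fixed point of $T$ in the cap at scale $h$, provided it is unique and lies within $C_1h\sqrt{d/N}$ of $w$. Otherwise let $v_*=w$. Whenever Lemma A.3 applies, $v_*=v_h$.

This definition uses only $w$ and the core, and it commutes with orthogonal maps fixing $w$. Given $\mathcal F$ and $(x_i)_{i\in U_0}$, the law of $Pv_*$ is therefore rotationally invariant in $w^\perp$. In particular,
$$\mathbb E|\langle v_*,t\rangle|\le C\alpha.$$

Given $\hat v$, $w$ and $t$, the error and the attack success rate sum to at most $\|\hat v-w\|+|\langle\hat v,t\rangle|$. Indeed, two halfspaces disagree with probability equal to their angle divided by $\pi$, and the standard normal density is less than $1/2$. Also $\|t\|\le2\tau$ except with probability $e^{-d/2}$.

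Let $p_0$ be the probability that the hypotheses of Lemma A.3 fail. Jensen's inequality and $e^{-cd}\le C\alpha$ give
$$\mathrm{err}+\mathrm{ASR}\le C\left(h+\alpha+p_0+\frac\tau n\Psi\big(\mathbb EW(v_*)+m_0+1\big)\right).\tag{8}$$

*Part (a).* Take $h=K_0\varepsilon+2m/(c_0n)$. Then $p_0=0$ and $W(v_*)\le m$. If $m\le\varepsilon n$, then $\log(eN/d)\le CL$. Otherwise $N\le Cm$. In both cases $\Psi(2m+1)\le C(\sqrt{md}+m\sqrt L)$. Since $m/n\le\Gamma(m)$, inequality (8) proves (a).

*Part (b).* Take $h=K_0\varepsilon$. The hypotheses of Lemma A.3 hold whenever $m_{\rm eff}\le c\varepsilon n$. Markov's inequality gives $p_0\le CM/(\varepsilon n)$.

Condition on $\mathcal F$ and $(x_i)_{i\in U}$, which fixes the poisons. If $|z_i'|\ge4Kh$ and $|\langle v_*,x_i'\rangle|\le Kh$, then $|\langle Pv_*,x_i'\rangle|\ge|z_i'|/4$. Rotational invariance gives
$$\mathbb E\langle Pv_*,x_i'\rangle^2\le Ch^2\|x_i'\|^2/N.$$
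Apply Chebyshev's inequality and multiply by the weight in $W$. The factor $\|x_i'\|^2/N$ cancels, leaving
$$\mathbb EW(v_*)\le C\,\mathbb E\sum_{i\in U}\min\{1,h^2/z_i'^2\}\le C\sum_{j\ge0}4^{-j}\,\frac{2^jh}{\varepsilon}\,\mathbb E\,m_{\rm eff}\le CM.$$
Substitution in (8) proves the bound in (b).

For random sampling, condition on $w$, $t$ and the seed. Let $N_j$ and $N_j'$ count the indices in $U$ with $|z_i|\le2^j\varepsilon$ and $|z_i'|\le2^j\varepsilon$, respectively. Each count has mean and variance at most $2^{j+1}\varepsilon|U|$. Therefore
$$\mathbb E\sup_{j\ge0}2^{-j}N_j\le2\varepsilon|U|+\sum_{j\ge0}2^{-j}\sqrt{2^{j+1}\varepsilon|U|}\le C(\varepsilon|U|+1),$$
and the same holds for $N_j'$. Since $m_{\rm eff}\le\varepsilon|U|+2\sup_j2^{-j}(N_j+N_j')$, we get $M\le C(\varepsilon m+1)$.

Finally, suppose $\beta\ge n/d$. At the last scale, $N\le C(d+m)$ in (a) and $N\le Cd$ in (b). The spectral filter, with $\Psi(\mu)=\sqrt{B\mu N}$, then gives the same bounds. ∎

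### A.3 Proof of Theorem 4.4

**The logistic teacher.** For finite $\beta\ge1$,
$$s=\beta y\,\sigma(-\beta yz),\qquad |s'|=\mathbb E[s^2\mid z]=\beta^2\sigma'(\beta z).$$
Writing $\varphi$ for the standard normal density, we have
$$\rho=2\beta\,\mathbb E\sigma'(\beta z)=2\int\sigma'(u)\varphi(u/\beta)\,du.$$
This increases with $\beta$ to $2\varphi(0)<0.8$. At $\beta=1$ it exceeds $0.4$, because $\sigma'(u)\ge e^{-u^2/4}/4$.

Also $\mathbb E|s'|=\beta\rho/2$. Since $\sigma'(\beta z)$ decreases in $z^2$, we have $\mathbb E[s^2z^2]\le\mathbb E[s^2]\,\mathbb E[z^2]=\beta\rho/2$. This verifies (1). Gaussian integration by parts gives $\mathbb E[yz]=\rho\ge0.4$, and this lower bound passes to $\beta=\infty$.

**Part (a).** Apply Theorem 4.3. The hypotheses make $\varepsilon$, $\alpha$, $1/(\varepsilon n)$ and $\Gamma(1)$ as small as required. Moreover, $\Gamma(cm_-)\le\sqrt c+c$. For random sampling, use $M\le C(\varepsilon m+1)$ and $m\le c\min\{n,m_-/\varepsilon\}$. In both cases we obtain $\mathrm{err}+\mathrm{ASR}\le\eta\le\delta$.

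For the upper bounds, fix $b=\sqrt{2\log(8/\delta)}$.

**Lemma A.4 (Imitation implies success).** *Let $\bar w$ be a random unit vector, independent of the test input, at angle at most $\eta$ from $w$. Suppose an attack satisfies*
$$d_{\rm TV}\big((D',x+t),(D',x+b\bar w)\big)\le\delta/4.$$
*Then every attack that agrees with it with probability at least $1-\eta/2$ is undefendable.*

*Proof.* Consider a defense with $\mathrm{err}\le\eta$ under the second attack. Under the first, it disagrees with $\operatorname{sign}\langle\bar w,\cdot\rangle$ with probability at most $2\eta$. The likelihood ratio of $\mathcal N(b\bar w,I_d)$ against $\mathcal N(0,I_d)$ has second moment $e^{b^2}$. By Cauchy–Schwarz,
$$\Pr\big(f(x+b\bar w)\ne1\big)\le\tfrac12e^{-b^2/2}+\sqrt{2\eta e^{b^2}}=3\delta/16.$$
Under the second attack, it follows that $\Pr(f(x+t)\ne1)\le3\delta/16+\delta/4+\eta/2\le\delta/2$. Conditioning on $\langle w,x\rangle<0$ at most doubles this probability. ∎

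For selective attacks it now suffices to bound the expected number of changes. By Markov's inequality, we may abort whenever the number of changes exceeds $2/\eta$ times that bound.

**The case $n\le c_1d\tau$.** Here $c_1$ is a small constant depending on $\delta$. Algorithm 2 produces the chosen shift $b$ when
$$m=\frac{b^2\rho^2n^2d}{\tau^2(d-1)^2}.$$
Let $\bar m$ be this expression with $\rho=0.8$. Then $\bar m/4\le m\le\bar m\asymp m_*$. We also have $m\ge cd/\tau^2$, and $\bar m\le0.4d$ when $c_1$ is small.

Suppose first that $n\ge\beta d$. Then $n_0\ge0.4d\ge m$, and the bound in Theorem 4.2(b) is at most $C\tau^2/\sqrt d$. Lemma A.4 applies with $\bar w=w$, giving $m_{\rm sel}\le Cm_*$.

A random-sampling attacker can produce the same output. It draws $U$ with inclusion probability $p=m/n_0$, and then puts each $i\in U$ in $S$ with probability $q_i/p\le1$. All margins are unchanged, so the density condition holds. The budget is $np=\beta m/\rho\le C\beta m_*$.

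Suppose next that $\beta>n/d$. Put $\beta'=\min\{\beta,\,0.4n/\bar m\}\ge1$. If $\beta'<\beta$, first change the labels by a maximal coupling so that they follow the logistic model with parameter $\beta'$. The expected number of changes is at most $n\,\mathbb Ee^{-\beta'|z|}\le2\bar m$.

Now run Algorithm 2 with parameter $\beta'$. We have $d_0\ge m$, so the bound in Theorem 4.2(b) is at most $C\tau^3/\sqrt d$. Lemma A.4 proves (c) in this case.

**The case $n>c_1d\tau$.** Now $m_*\asymp n/\tau$. Define
$$u=\frac{Pt}{\|Pt\|},\qquad \theta=\arcsin(b/\tau),\qquad \bar w=w\cos\theta+u\sin\theta,\qquad \bar u=-w\sin\theta+u\cos\theta.$$
Flip each label independently with probability
$$\pi_i=\left(1-\frac{\sigma(\beta y_i\langle\bar w,x_i\rangle)}{\sigma(\beta y_iz_i)}\right)_+.$$
This is a maximal coupling of the two label laws. Given $(w,t)$, the set $D'$ is therefore a clean sample from the teacher $\bar w$.

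Along the rotation from $w$ to $\bar w$, a sample's margin and its derivative are independent standard normals. The probability that a given label is flipped is thus at most $\theta\cdot(\rho/2)\sqrt{2/\pi}\le\theta/\pi$. The same bound holds for $\beta=\infty$ by taking limits. The expected number of changes is at most $Cn/\tau$.

The pair $(\bar w,\bar u)$ is a uniformly random orthonormal pair, and the conditional law of $D'$ depends only on $\bar w$. Hence
$$\bar t=\cos\theta\,\big(\|Pt\|\,\bar u+\langle w,t\rangle\,\bar w\big)$$
has law $\mathcal N(0,\alpha^2\cos^2\theta\,I_d)$ and is independent of $(\bar w,D')$. Furthermore,
$$t-b\bar w-\bar t=b\left(\frac{\|Pt\|}{\tau}-1\right)\bar w+\langle w,t\rangle(w-\bar w\cos\theta),$$
which has expected norm at most $C(b+\tau)/\sqrt d$. Pinsker's inequality gives $d_{\rm TV}(x+\bar t,x)\le\alpha^2\sqrt d$. Consequently
$$d_{\rm TV}\big((D',x+t),(D',x+b\bar w)\big)\le C\tau^2/\sqrt d.$$
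Since $\tau\ge C$ ensures $\theta\le\eta$, Lemma A.4 gives $m_{\rm sel}\le Cm_*$ in both (b) and (c).

It remains to simulate this attack by random sampling for finite $\beta$. The function $\log\sigma$ is $1$-Lipschitz, so $\pi_i\le\beta|\langle\bar w-w,x_i\rangle|$. With probability at least $1-\eta/2$, every $\pi_i$ is therefore at most
$$p=\beta\theta\sqrt{2\log(4n/\eta)}.$$
The proviso in (b) ensures $p\le1$. Draw $U$ with inclusion probability $p$, and flip the label of each $i\in U$ with probability $\min\{1,\pi_i/p\}$. On the event above, this reproduces the selective attack. It leaves all margins unchanged and has budget $np\le C\beta m_*\sqrt{\log n}$. Lemma A.4 completes the proof. ∎
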